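\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wmin}{\omega_{\min}}
\DeclareMathOperator{\Lip}{Lip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\textbf{Computing high-order $p$-harmonic descent directions\\ and their limit with polylogarithmic dependence on the order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

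\begin{abstract}
\noindent We present a path-following Newton method for the vector-valued finite element $p$-Laplacian with mixed boundary conditions, whose solutions serve as descent directions in shape optimization.
On $n$ grid points, the barrier method of Loisel and of Wyschka and Siebenborn takes $\cO(\sqrt n\,L)$ iterations for $L$ digits of the energy, and $L$ has to grow like $p$ if the direction itself is to be resolved.
For $p\ge2$ we prove the bounds $\cO(\sqrt{nL\log p}+L)$ and $\cO(n\log^2p+L/p)$.
The direction is therefore obtained to accuracy $\delta$ in $W^{1,\infty}$ within $\cO(\sqrt{n\min\{n,p\}}\,\log^2(np/\delta))$ iterations, an exponential improvement in the order.
For every fixed $1<p<\infty$, a variant takes $\cO(n^\theta L^{1-\theta}+L)$ iterations with $\theta<1/3$.
Finally, we characterize the discrete limit $p\to\infty$ for source terms of arbitrary sign and compute it in a number of iterations that is polylogarithmic in the accuracy.
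\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Descent methods in shape optimization move a Lipschitz domain $\Omega\subset\R^d$ along a vector field $v$ on which the shape derivative $J'(\Omega)$ is negative.
Since the deformed domains should again be Lipschitz, the natural choice is the steepest descent direction
\begin{equation}
    \underset{\lVert\nabla v\rVert_{L^\infty}\le1}{\mathrm{arg\;min}}\;J'(\Omega)\,v .
    \label{eq:Steepest}
\end{equation}
The $p$-harmonic approach \cite{deckelnick,mueller} replaces the constraint by a $p$-th power.
With Dirichlet data $g$, a free boundary part $\Gamma$ and $v=u+g$, one minimizes
\begin{equation}
    J_p(u)=\frac1p\int_\Omega|\nabla(u+g)|^p\,\mathrm dx-\ell(u),\qquad
    \ell(u)=\int_\Omega f\cdot u\,\mathrm dx+\int_\Gamma h\cdot u\,\mathrm d\Gamma,
    \label{eq:Problem}
\end{equation}
over all $u$ vanishing on $\partial\Omega\setminus\Gamma$.
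Here $|\cdot|$ is the Frobenius norm.
Large orders $p$ produce better meshes, so the cost of high orders and of the limit is the central question.\\

\noindent Building on Loisel's treatment of the Dirichlet problem \cite{loisel2020}, Wyschka and Siebenborn \cite{wyschka} showed that a barrier method minimizes (\ref{eq:Problem}) up to an error $\varepsilon$ in $\cO(\sqrt n\,L)$ Newton iterations.
Their theorem concerns scalar linear elements on a quasi-uniform mesh with $n$ nodes, and $L$ is of the order $\log(nR/\varepsilon)$, where $R$ bounds the energy.
The order seems to be absent from this estimate, but it enters through $L$.
The bound $R$ contains $\lVert\nabla g\rVert_{L^p}^p$.
Moreover, a source-free region with $|\nabla v|\le\frac12$ contributes at most $2^{-p}|\Omega|$ to the energy, so a tolerance above this value does not determine the deformation there.
Resolving the direction thus requires $L\gtrsim p$, and the estimate becomes $p\sqrt n$.
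The experiments in \cite{wyschka} also show that minimizing the supremum of the gradient does not produce the limit of the $p$-harmonic directions, and an algorithm for this limit is left open there.\\

\noindent Several other bounds on the number of linear systems are known.
For $\ell_p$-regression with $n$ terms, Bubeck, Cohen, Lee and Li \cite{bubeck} lowered the exponent of $n$ to $|\frac12-\frac1p|$.
Adil, Kyng, Peng and Sachdeva \cite{adil} obtained $\cO(p\,n^{\theta}L)$ with $\theta=\frac{p-2}{3p-2}$ for $p\ge2$.
Manoj and Patel \cite{manoj} treat Euclidean blocks with $\mathrm{poly}(p,L)\,n^{1/3}$ systems.
Relaxed Ka\v{c}anov schemes converge linearly for regularized problems with large $p$ \cite{balci,storn}.
Loisel's multigrid barrier method \cite{loisel2023} takes polylogarithmically many iterations for tolerances polynomial in the mesh size, under regularity hypotheses on the central path.
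The flow algorithms of \cite{chen} and the proximity method of \cite{hochbaum} apply to sums of functions of one real variable, which the finite element energy is not.
To our knowledge, no earlier bound for the minimizer of (\ref{eq:Problem}) grows less than linearly in $p$.
Table \ref{tab:Bounds} compares the results.

\begin{table}[ht]
    \centering
    \renewcommand{\arraystretch}{1.25}
    \begin{tabular}{l||c|c}
        & $L$ digits of the energy & direction in $W^{1,\infty}$\\ \hline
        Barrier method \cite{loisel2020,wyschka} & $\sqrt n\,L$ & $p\sqrt n$\\
        $\ell_p$-regression \cite{adil} & $p\,n^\theta L$ & $p^2n^\theta$\\ \hline
        Theorem \ref{thm:Main}, all $p\ge2$ & $\min\{\sqrt{nL\log p}+L,\ n\log^2p+L/p\}$ & $\sqrt{n\min\{n,p\}}$\\
        Theorem \ref{thm:Fixed}, fixed $p$ & $n^\theta L^{1-\theta}+L$ & $n^\theta$
    \end{tabular}
    \caption{Numbers of linear systems on quasi-uniform meshes. The last column omits logarithms.}
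    \label{tab:Bounds}
\end{table}

\noindent We keep the exact $p$-th power above a threshold, use a logarithmic barrier below it, and lower the threshold.
Homotopies with a quadratic below the threshold appear in \cite{bubeck}.
The new observation is that our path carries a monotone potential whose \emph{total} range is $\cO(n\log p)$, however far the path is followed.
Short steps are paid for by the increase of this potential, in a square-root trade-off like that of Nesterov and Nemirovski \cite{nesterov2008}.
Where the potential hardly increases, we prove that the step length can be doubled repeatedly.
The idea of crossing uneventful parts of a central path in few steps goes back to Vavasis and Ye \cite{vavasis}, whose bound for linear programs involves a condition number of the matrix.
No such number occurs in Theorem \ref{thm:Main}.\\

\noindent Section \ref{sec:HighOrder} contains the method and the main estimate.
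Section \ref{sec:Fixed} sharpens the estimate for a fixed order.
We turn to $p=\infty$ in section \ref{sec:Limit} and conclude in section \ref{sec:Conclusion}.

\section{High-order \texorpdfstring{$p$}{p}-harmonic descent}
\label{sec:HighOrder}

We begin with the notation.
Let the polytope $\Omega$ be triangulated by $m$ simplices $K_i$ with volumes $\omega_i$, the smallest being $\wmin$.
Let $V_h$ be the space of continuous piecewise linear functions with values in $\R^{d'}$ that vanish on $\partial\Omega\setminus\Gamma$, and let $g$ be piecewise linear.
We only assume that $\nabla u=0$ implies $u=0$ in $V_h$.
In particular, the mesh need not be shape regular.
On quasi-uniform meshes, $m=\cO(n)$ and $\wmin^{-1}=\cO(n)$.
The minimizer of $J_p$ in $V_h$ is denoted by $u_p$.\\

\noindent An \emph{iteration} is the solution of one stiffness system on $V_h$ with an elementwise constant, positive definite coefficient, together with $\cO(m)$ further operations.
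As in \cite{loisel2020,wyschka}, the arithmetic is exact and includes real powers.
In this section $C$ denotes absolute constants.\\

\noindent Let $\frac1p+\frac1q=1$ and $\lVert\ell\rVert_*=\max\{\ell(u):u\in V_h,\ \lVert\nabla u\rVert_{L^p}\le1\}$, and fix a positive number
\begin{equation}
    R\ge\lVert\nabla g\rVert_{L^p}^p+p\,\lVert\ell\rVert_*^q .
    \label{eq:R}
\end{equation}
We use the scaled gradients $x_i=(\omega_i/R)^{1/p}\,\nabla(u+g)|_{K_i}$ as unknowns and write $\lVert x\rVert_p^p=\sum_i|x_i|^p$.
They range over an affine space $\cX=\hat x+\cL$, where $\hat x$ corresponds to $u=0$.
There is a linear functional $c$ on $\cL$ such that
\begin{equation}
    \frac pRJ_p(u)=\cJ(x):=\lVert x\rVert_p^p-p\,c(x-\hat x),\qquad \lVert\hat x\rVert_p^p+p\,\lVert c\rVert_*^q\le1 ,
    \label{eq:Abstract}
\end{equation}
where $\lVert c\rVert_*$ is the norm dual to $\lVert\cdot\rVert_p$ on $\cL$.
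For the rest of this section let $p\ge2$, $k=p/2$ and $M=m\log p$.
Young's inequality gives $p\,|c(x-\hat x)|\le\frac12\lVert x\rVert_p^p+3$, so that
\begin{equation}
    \tfrac12\lVert x\rVert_p^p-3\le\cJ(x)\le\tfrac32\lVert x\rVert_p^p+3\qquad\text{on }\cX.
    \label{eq:Coercive}
\end{equation}

\noindent Define $\psi\in C^2[0,\infty)$ by $\psi(0)=0$ and
\begin{equation*}
    \psi'(r)=\frac{k}{k-(k-1)r}\quad\text{for }r\le1,\qquad \psi'(r)=k\,r^{k-1}\quad\text{for }r\ge1 .
\end{equation*}
Then $\varphi(z)=\psi(|z|^2)$ is strongly convex.
For $p>2$ it agrees in the unit ball with a logarithmic barrier for a slightly larger ball.
Outside the unit ball it equals $|z|^p$ plus a constant.
We follow the minimizers $x(s)\in\cX$ of
\begin{equation*}
    F_s(x)=\sum_{i=1}^m\varphi(e^{s/p}x_i)-p\,e^s\,c(x-\hat x),\qquad s\ge0,
\end{equation*}
and measure the progress by the potential
\begin{equation*}
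    P_s(x)=\sum_{i=1}^m\chi(e^{s/k}|x_i|^2),\qquad \chi(r)=\psi(r)-\frac rk\,\psi'(r).
\end{equation*}

\begin{lemma}
    \label{lem:Potential}
    The potential $P_s(x)$ is nondecreasing in $s$ and has values in $[0,M]$, and $0\le F_s-e^s\cJ\le M$.
    For all $s<s'$ and $x,y\in\cX$,
    \begin{equation}
        \begin{aligned}
        \big[F_s(y)-F_s(x)\big]+e^{s-s'}\big[F_{s'}(x)-F_{s'}(y)\big]
        &\le\int_s^{s'}e^{s-t}\big(P_t(y)-P_s(x)\big)\,\mathrm dt\\
        &\le(1-e^{s-s'})\big(P_{s'}(y)-P_s(x)\big).
        \end{aligned}
        \label{eq:Key}
    \end{equation}
    In particular, $\pi(s):=P_s(x(s))$ is nondecreasing.
\end{lemma}

\begin{proof}
    For $r\le1$ we have $\psi''=(1-\frac1k)(\psi')^2$ and $1-\frac rk\psi'=(1-r)\psi'$.
    Hence
    \begin{equation}
        \chi'=(1-r)\psi''\ge0\quad\text{on }[0,1],\qquad \chi'=0\quad\text{on }[1,\infty).
        \label{eq:Chi}
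    \end{equation}
    Further, $\chi(0)=0$ and $\chi(1)=\frac{k\log k}{k-1}-1\le\log k$, with $\chi=0$ if $k=1$.
    This proves the claims on $P_s$.
    Differentiation gives $\partial_s(e^{-s}F_s)=-e^{-s}P_s$, and $e^{-s}F_s\to\cJ$ pointwise as $s\to\infty$.
    Therefore
    \begin{equation*}
        F_s-e^s\cJ=\int_s^\infty e^{s-t}P_t\,\mathrm dt\in[0,M],\qquad
        F_s-e^{s-s'}F_{s'}=\int_s^{s'}e^{s-t}P_t\,\mathrm dt .
    \end{equation*}
    Evaluating the second identity at $y$ and at $x$ and using the monotonicity of $P_t$ yields (\ref{eq:Key}).
    For $x=x(s)$ and $y=x(s')$ both brackets are nonnegative, so $\pi(s')\ge\pi(s)$.
\end{proof}

\noindent The next lemma is a form of self-concordance \cite{nesterov2004} whose constant improves with the energy of the element.
This improvement is what permits long steps.

\begin{lemma}
    \label{lem:Hessian}
    Let $\lVert w\rVert_z^2=\varphi''(z)[w,w]$ and $E(z)=\max\{1,|z|^k\}$.
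    If $\rho:=\lVert w\rVert_z/E(z)\le\frac17$, then
    \begin{equation*}
        e^{-10\rho}\,\varphi''(z)\preceq\varphi''(z+\tau w)\preceq e^{10\rho}\,\varphi''(z)\qquad\text{for }0\le\tau\le1 .
    \end{equation*}
\end{lemma}

\begin{proof}
    Let $r=|z|^2\ne1$.
    We have $\lVert v\rVert_z^2=2\psi'|v|^2+4\psi''(z\cdot v)^2$ and
    \begin{equation*}
        \varphi'''(z)[w,v,v]=4\psi''(z\cdot w)|v|^2+8\psi''(z\cdot v)(w\cdot v)+8\psi'''(z\cdot w)(z\cdot v)^2 .
    \end{equation*}
    On both sides of $r=1$ we find $\sqrt{\psi''}/\psi'=\sqrt{1-1/k}\,/E(z)$.
    Since $\sqrt{2\psi'}\,|v|\le\lVert v\rVert_z$ and $2\sqrt{\psi''}\,|z\cdot v|\le\lVert v\rVert_z$, and likewise for $w$, the first two terms together have modulus at most $3\rho\lVert v\rVert_z^2$.
    For $r<1$ we have $0\le\psi'''\le2(\psi'')^{3/2}$, which bounds the third term by $2\rho\lVert v\rVert_z^2$.
    For $r>1$ we have $\psi'''=(k-2)\psi''/r$ and
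    \begin{equation}
        \lVert w\rVert_z^2\ge p(p-1)\,r^{k-2}(z\cdot w)^2 ,
        \label{eq:Radial}
    \end{equation}
    which bounds it by $\frac{|p-4|}{\sqrt{p(p-1)}}\rho\lVert v\rVert_z^2\le2\rho\lVert v\rVert_z^2$.
    Altogether,
    \begin{equation}
        |\varphi'''(z)[w,v,v]|\le5\rho\,\lVert v\rVert_z^2 .
        \label{eq:Third}
    \end{equation}
    By (\ref{eq:Radial}) we also have $|E'(z)w|\le\lVert w\rVert_z$.

    Now let $w\ne0$ and let $\rho(\tau)$ be the quantity $\rho$ at $z+\tau w$.
    The segment meets the unit sphere at most twice, $\rho(\tau)$ is continuous, and off the sphere $|\rho'|\le(\frac52+1)\rho^2$.
    Thus $1/\rho(\tau)\ge1/\rho(0)-\frac72$, which gives $\rho(\tau)\le2\rho(0)$.
    Integrating (\ref{eq:Third}) along the segment finishes the proof.
\end{proof}

\noindent Write $\lVert w\rVert_{s,x}^2=F_s''(x)[w,w]=\sum_i\lVert w_i\rVert_{s,x}^2$ for the local norm and its element contributions.
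Let $F$ be the sum of $F_s$ and an affine function, and let $x^*$ be its minimizer on $\cX$.
We call $F(x)-F(x^*)$ the \emph{gap} of $x$.
The Newton decrement is $\lambda(x)=\max\{F'(x)w:w\in\cL,\ \lVert w\rVert_{s,x}\le1\}$.
One iteration provides both $\lambda(x)$ and the Newton direction.
We say that $x$ is \emph{centered} if $\lambda(x)\le\lambda_0:=10^{-6}$; we have not optimized the constants.\\

\noindent If $\lVert w\rVert_{s,x}\le\frac1{16}$, Lemma \ref{lem:Hessian} shows that all Hessians on the segment $[x,x+w]$ are within a factor $2$ of $F''(x)$.
Hence
\begin{equation*}
    \tfrac14\lVert w\rVert_{s,x}^2\le F(x+w)-F(x)-F'(x)w\le\lVert w\rVert_{s,x}^2 .
\end{equation*}
Together with convexity, this has the usual consequences.
\begin{itemize}
    \item[(a)] A centered point satisfies $\lVert x-x^*\rVert_{s,x}\le4\lambda_0$ and has gap at most $\lambda_0^2$.
    \item[(b)] A point with gap at most $\lambda_0^2$ satisfies $\lVert x-x^*\rVert_{s,x^*}\le2\lambda_0$.
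    \item[(c)] If $\lVert x-x^*\rVert_{s,x^*}\le\frac1{16}$, then $\lambda(x)\le3\lVert x-x^*\rVert_{s,x^*}$.
    \item[(d)] If $x$ is not centered, a step of local length $\lambda_0/2$ in the Newton direction lowers $F$ by at least $\lambda_0^2/4$.
\end{itemize}
\emph{Centering} means repeating the step in (d) until the point is centered.
If this lowers $F$ by $\Delta$ in total, it takes at most $C(1+\Delta)$ iterations.\\

\noindent The method first finds a centered point for $F_0$ on an auxiliary path, which is described in the proof of Theorem \ref{thm:Main}.
It then increases $s$ by one of two rules until $s$ reaches a prescribed value $L$.
\begin{description}
    \item[Fixed steps.] Increase $s$ by $\eta=\min\{1,\sqrt{L/M}\}$ and center.
    \item[Adaptive steps.] Keep an integer $\nu$ with $0\le\nu\le\lfloor\log_2k\rfloor$, initially $0$.
    In each \emph{trial}, take one full Newton step for $F_{s+2^\nu}$.
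    If the result is centered for this function, accept it, increase $s$ by $2^\nu$, and increase $\nu$ by one if possible.
    Otherwise discard it, increase $s$ by $1$, center, and decrease $\nu$ by one if possible.
\end{description}

\begin{lemma}
    \label{lem:LongStep}
    Let $k\ge7$ and $\pi(b)-\pi(a)\le\lambda_0^2$.
    Let $x$ be centered for $F_s$, and let
    \begin{equation*}
        0<\sigma\le D(s):=\min\{k,\ s-a-6,\ b-s\}.
    \end{equation*}
    Then one full Newton step for $F_{s+\sigma}$ leads from $x$ to a point $x^+$ that is centered for $F_{s+\sigma}$.
\end{lemma}

\begin{proof}
    Put $s'=s+\sigma$, $y=x(s')$ and $v=x-y$.
    By (\ref{eq:Key}) for the points $x(s)$ and $y$, the gap of $y$ for $F_s$ is at most $\lambda_0^2$.
    Combining (a) and (b) and changing the base point of the norm gives
    \begin{equation}
        \lVert v\rVert_{s,y}\le\sqrt2\,(4\sqrt2+2)\lambda_0\le11\lambda_0 .
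        \label{eq:Close}
    \end{equation}
    Next apply the first inequality of (\ref{eq:Key}) to the parameters $a<s'$ and the points $x(a)$ and $y$.
    Its left side is nonnegative, so
    \begin{equation*}
        0\le\lambda_0^2-\int_a^{s'}e^{a-t}\big(P_{s'}(y)-P_t(y)\big)\,\mathrm dt
        \le\lambda_0^2-(1-e^{-1})\big(P_{s'}(y)-P_{a+1}(y)\big).
    \end{equation*}
    With $r_i(t)=e^{t/k}|y_i|^2$, it follows for every element that
    \begin{equation}
        \chi(r_i(s'))-\chi(r_i(a+1))\le2\lambda_0^2 .
        \label{eq:Quiet}
    \end{equation}
    We claim that $\rho_i:=\lVert v_i\rVert_{s',y}/\max\{1,r_i(s')^{k/2}\}$ satisfies
    \begin{equation}
        \rho_i\le6\,\lVert v_i\rVert_{s,y},\qquad \rho_i\,\lVert v_i\rVert_{s',y}\le30\,\lVert v_i\rVert_{s,y}^2 .
        \label{eq:Claim}
    \end{equation}
    To see this we use
    $\lVert v_i\rVert_{t,y}^2=2e^{t/k}\psi'(r_i(t))|v_i|^2+4e^{2t/k}\psi''(r_i(t))(y_i\cdot v_i)^2$
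    and distinguish two cases.

    Suppose first that $\psi'(r_i(a+1))\le k/4$.
    On $[0,1]$, equation (\ref{eq:Chi}) can be written as $\chi'=\frac{k-\psi'}{k-1}(\log\psi')'$.
    Thus $\chi'\ge\frac12(\log\psi')'$ as long as $\psi'\le k/2$.
    By (\ref{eq:Quiet}), $\psi'(r_i(t))$ cannot double for $a+1\le t\le s'$.
    So $r_i(t)<1$ throughout, and $\psi''(r_i(t))$ grows by a factor of at most $4$.
    Since $\sigma\le k$, we obtain $\lVert v_i\rVert_{s',y}^2\le4e^2\lVert v_i\rVert_{s,y}^2$, which implies (\ref{eq:Claim}).

    Otherwise $r_i(a+1)>\frac{k-4}{k-1}\ge e^{-5/k}$, where we used $k\ge7$.
    Since $s\ge a+6+\sigma$, this gives $r_i(s)\ge e^{\sigma/k}\ge1$ and $r_i(s')^{k/2}\ge e^\sigma$.
    The element is thus in the range of the pure power at both parameters, and $\lVert v_i\rVert_{s',y}=e^{\sigma/2}\lVert v_i\rVert_{s,y}$.
    Hence $\rho_i\le e^{-\sigma/2}\lVert v_i\rVert_{s,y}$, and (\ref{eq:Claim}) follows again.

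    Now let $H=F_{s'}''(x)$, and let $\bar H$ be the mean of $F_{s'}''$ over the segment $[y,x]$.
    By (\ref{eq:Close}) and (\ref{eq:Claim}) we have $\rho_i\le\frac1{16}$.
    Lemma \ref{lem:Hessian} shows that the $i$-th blocks of $H$ and $\bar H$ are within a factor $e^{10\rho_i}\le2$ of that of $F_{s'}''(y)$.
    Relative to this block they differ by at most $2\sinh(10\rho_i)\le22\rho_i$.
    Test the Newton equation with $w=x^+-y\in\cL$.
    Since $F_{s'}'(y)$ vanishes on $\cL$, we get
    \begin{equation*}
        \tfrac12\lVert w\rVert_{s',y}^2\le H[w,w]=(H-\bar H)[v,w]
        \le22\sum_i\rho_i\lVert v_i\rVert_{s',y}\lVert w_i\rVert_{s',y}
        \le660\,\lVert v\rVert_{s,y}^2\,\lVert w\rVert_{s',y}.
    \end{equation*}
    Thus $\lVert w\rVert_{s',y}\le1320\cdot121\,\lambda_0^2\le\lambda_0/3$, and (c) concludes the proof.
\end{proof}

\begin{theorem}
    \label{thm:Main}
    Let $2\le p<\infty$, let $R$ satisfy (\ref{eq:R}), let $0<\varepsilon\le R$ and put $L=\log(2mpR/\varepsilon)$.
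    On every triangulation and for every number $d'$ of components, the method starts from $u=0$ and, with the better of the two rules, finds $u\in V_h$ with
    \begin{equation*}
        J_p(u)\le\min_{V_h}J_p+\varepsilon
    \end{equation*}
    in at most
    \begin{equation*}
        N\le C\,\min\Big\{\sqrt{mL\log p}+L,\quad m\log^2p+\frac Lp\Big\}
    \end{equation*}
    iterations.
    The constant $C$ is absolute.
\end{theorem}

\begin{proof}
    If $x$ is centered for $F_s$ with $s\ge L$, then Lemma \ref{lem:Potential} and (a) give
    \begin{equation}
        \cJ(x)-\min\cJ\le e^{-s}\big(M+F_s(x)-\min F_s\big)\le e^{-L}(M+1)\le\varepsilon/R .
        \label{eq:Final}
    \end{equation}
    This is the required accuracy, and it remains to count the iterations.\\

    \noindent\emph{Auxiliary path.}
    Put $\alpha(x)=F_0'(\hat x)(\hat x-x)$ and $G_j=F_0+e^{-j\eta_0}\alpha$, with $\eta_0$ chosen below.
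    The point $x^0=\hat x$ minimizes $G_0$.
    Obtain $x^{j+1}$ from $x^j$ by centering for $G_{j+1}$.
    Since $G_{j+1}=e^{-\eta_0}G_j+(1-e^{-\eta_0})F_0$, we have
    \begin{equation*}
        G_{j+1}(x^j)-G_{j+1}(x^{j+1})\le1+(1-e^{-\eta_0})\big(F_0(x^j)-F_0(x^{j+1})\big).
    \end{equation*}
    Moreover $0\le F_0(\hat x)\le M+1$, and $F_0\ge-3$ by (\ref{eq:Coercive}).
    The first $j$ stages therefore take at most $C(j+\eta_0M)$ iterations.

    By (\ref{eq:Coercive}), $\lVert x(0)\rVert_p\le2M+8$.
    For $\tau^{-1}=p(2M+9)$, the point $\tilde x=\hat x+\tau(\hat x-x(0))$ thus satisfies $\lVert\tilde x\rVert_p^p\le e$ and $F_0(\tilde x)\le M+8$.
    Convexity gives
    \begin{equation*}
        \alpha(x(0))\le\tau^{-1}\big(F_0(\tilde x)-F_0(\hat x)\big)\le p(2M+9)(M+8)=:e^{L_0},
    \end{equation*}
    and also $\alpha(x)\ge F_0(\hat x)-F_0(x)\ge\min F_0-F_0(x)$ for all $x\in\cX$.
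    We stop as soon as $\vartheta=e^{-j\eta_0}\le e^{-L_0}$.
    Then $G_j(x^j)\le G_j(x(0))+1$ yields $(1-\vartheta)(F_0(x^j)-\min F_0)\le2$, so centering for $F_0$ takes at most $C$ further iterations.
    With $\eta_0=\min\{1,\sqrt{L_0/M}\}$ the total is $C(\sqrt{ML_0}+L_0)$.
    Since $L_0\le C\log(2mp)$, this is within both asserted bounds.\\

    \noindent\emph{Fixed steps.}
    Let $x^j$ now denote the centered iterate for $s_j=j\eta$, and let $\epsilon_j\le1$ be its gap.
    By (\ref{eq:Key}), the decrease $\Delta_j=F_{s_{j+1}}(x^j)-F_{s_{j+1}}(x^{j+1})$ satisfies
    \begin{equation}
        \Delta_j\le e^\eta\epsilon_j+(e^\eta-1)\big(P_{s_{j+1}}(x^{j+1})-P_{s_j}(x^j)\big).
        \label{eq:Telescope}
    \end{equation}
    The last terms telescope.
    The $\lceil L/\eta\rceil$ stages therefore take at most $C(L/\eta+\eta M)\le C(\sqrt{ML}+L)$ iterations.
    This is the first bound, and for $k<7$ it implies the second.\\

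    \noindent\emph{Adaptive steps: the trials.}
    Let $k\ge7$.
    The parameter $s$ increases strictly through integers and ends at some $S\le L+k$.
    Group the integers $j\in[0,S]$ by the value of $\lfloor\pi(j)/\lambda_0^2\rfloor$.
    By Lemma \ref{lem:Potential} this gives at most $CM$ groups, each of which is an interval $[a,b]$ of integers with $\pi(b)-\pi(a)\le\lambda_0^2$.

    Consider the trials that start in one such interval.
    At most $8$ of them have $D(s)<1$.
    For the others put $\nu^*(s)=\lfloor\log_2D(s)\rfloor$.
    By Lemma \ref{lem:LongStep}, a trial with $\nu\le\nu^*(s)$ is accepted.
    Call a trial \emph{productive} if it is accepted and $\nu\ge\nu^*(s)$.
    Such a trial advances by more than $D(s)/2$.
    So it advances by more than $k/2$, or multiplies $s-a-6<k$ by at least $\frac32$, or at least halves $b-s<k$.
    Hence there are at most $C(\log k+(b-a)/k)$ productive trials.

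    Every other trial is either accepted with $\nu<\nu^*(s)$ or rejected with $\nu>\nu^*(s)$.
    In both cases $\nu$ moves one unit towards $\nu^*(s)$.
    The distance $|\nu-\nu^*(s)|$ is initially at most $\log_2k$.
    A productive trial changes $\nu$ by at most one, and the unimodal function $\nu^*$ has total variation at most $2\log_2k$.
    The number of these other trials therefore exceeds the number of productive ones by at most $3\log_2k$.
    Summing over the intervals, the total number of trials is
    \begin{equation*}
        I\le C(M\log k+S/k)\le C(m\log^2p+L/p).
    \end{equation*}

    \noindent\emph{Adaptive steps: the centering.}
    For an integer $j\in[0,S]$ let $x^j$ be the centered iterate if the method visits $s=j$, and let $x^j=x(j)$ otherwise.
    Then $\sum_j\epsilon_j\le I+1$.
    Inequality (\ref{eq:Telescope}) holds with $\eta=1$ for this sequence as well, and $\Delta_j\ge-\epsilon_{j+1}$.
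    The sum of the $\Delta_j$ over any set of indices is thus at most $(e+1)(I+1)+(e-1)M$.
    In particular, the centering after all rejected trials takes at most $C(I+M)$ iterations.
    Each trial itself takes two iterations, which proves the second bound.
\end{proof}

\begin{remark}
    A valid $R$ is found in one iteration, for every $1<p<\infty$, so the trace constant and the restarts of \cite{wyschka} are not needed.
    Solve $\sum_i\omega_i^{2/p}(\nabla z\cdot\nabla u)|_{K_i}=\ell(u)$ for all $u\in V_h$, and put $y_i=\omega_i^{1/p}\nabla z|_{K_i}$.
    Then $\lVert\ell\rVert_*\le\lVert y\rVert_q\le\sqrt m\,\lVert\ell\rVert_*$.
\end{remark}

\begin{proof}
    The first inequality is H\"older's.
    The second follows from $\lVert y\rVert_2^2=\ell(z)\le\lVert\ell\rVert_*\lVert y\rVert_p$ and $\lVert y\rVert_p\lVert y\rVert_q\le\sqrt m\,\lVert y\rVert_2^2$.
\end{proof}

\noindent We now pass from the energy to the direction.
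Let $A\ge2$ bound the data in the sense that
\begin{equation}
    |\Omega|\le A,\qquad\lVert\nabla g\rVert_{L^\infty}\le A,\qquad|\ell(w)|\le A\,\lVert\nabla w\rVert_{L^\infty}\quad\text{for }w\in V_h .
    \label{eq:Data}
\end{equation}
For $0<\delta\le1$ put $L_\delta=\log\big(A^2/(\delta\wmin)\big)$.
For bounded data on quasi-uniform meshes, $L_\delta=\cO(\log(n/\delta))$.

\begin{corollary}
    \label{cor:Direction}
    For $2\le p<\infty$, a function $u\in V_h$ with $\lVert\nabla(u-u_p)\rVert_{L^\infty}\le\delta$ is found in at most
    \begin{equation*}
        C\min\Big\{\sqrt{mpL_\delta\log p}+pL_\delta,\quad m\log^2p+L_\delta\Big\}
        \le C\sqrt{m\min\{m,p\}}\;(L_\delta+\log^2p)
    \end{equation*}
    iterations.
\end{corollary}

\begin{proof}
    Apply Clarkson's inequality $|\frac{a+b}2|^p+|\frac{a-b}2|^p\le\frac12(|a|^p+|b|^p)$ to a point $x\in\cX$ and the minimizer $x^*$ of $\cJ$.
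    This gives
    \begin{equation}
        \lVert x-x^*\rVert_p^p\le2^{p-1}\big(\cJ(x)-\cJ(x^*)\big).
        \label{eq:Clarkson}
    \end{equation}
    Hence $\varepsilon=\wmin(\delta/2)^p/p$ suffices.
    Since $\lVert\ell\rVert_*\le A\,\wmin^{-1/p}$, we may take $R=A^{p+1}+pA^3/\wmin$.
    With $m\le A/\wmin$ we obtain $L\le CpL_\delta$, and Theorem \ref{thm:Main} applies.
\end{proof}

\section{Descent of fixed order}
\label{sec:Fixed}

For a fixed order, the damped Newton steps of the centering can be replaced by a faster routine.
We use the width reduction of Christiano et al.\ \cite{christiano}, in the form developed for $\ell_p$-regression by Adil et al.\ \cite{adil}.
The next lemma adapts their argument to Euclidean blocks.
Its point is that the cost depends on the gap and not on $m$, so that it can be charged to the potential.
In this section constants may depend on $p$, and
\begin{equation*}
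    \theta=\frac{\bar p-2}{3\bar p-2}<\frac13,\qquad\bar p=\max\{p,q\}.
\end{equation*}

\begin{lemma}
    \label{lem:Width}
    Let $p>2$.
    Given $s$, $x\in\cX$ and $\Delta\ge1$, there is a routine with at most $C\Delta^\theta$ iterations that either fails or lowers $F_s$ by at least $\Delta/C$.
    It does not fail if the gap of $x$ is at least $C\Delta$.
\end{lemma}

\begin{proof}
    We work in the variable $z=e^{s/p}x$, write $F$ for the objective, and put $\lVert w\rVert_z^2=F''(z)[w,w]\ge\lVert w\rVert_2^2$.
    The eigenvalues of $\varphi''(z_i)$ are comparable to $(1+|z_i|)^{p-2}$.
    Moreover, $|z_i+\tau w_i|\ge(|z_i|+|w_i|)/10$ holds for $\tau\in[0,\frac18]$ if $|w_i|\le4|z_i|$, and for $\tau\in[\frac12,\frac34]$ otherwise.
    Taylor's formula therefore gives
    \begin{equation}
        C_0^{-1}Q(w)\le F(z+w)-F(z)-F'(z)w\le C_0\,Q(w),\qquad Q(w):=\lVert w\rVert_z^2+\lVert w\rVert_p^p ,
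        \label{eq:Bregman}
    \end{equation}
    with some $C_0\ge1$.
    Note that $Q(\tau w)\le\tau^2Q(w)$ for $0\le\tau\le1$.

    Let $W=\{w\in\cL:F'(z)w=-\Delta\}$; the routine fails if $W$ is empty.
    If the gap is at least $C_0\Delta$, the step $w^*$ to the minimizer satisfies $\beta:=-F'(z)w^*\ge C_0\Delta+Q(w^*)/C_0$.
    Then $w^\circ=(\Delta/\beta)w^*$ lies in $W$ and satisfies $Q(w^\circ)\le\Delta$.
    Conversely, given $w\in W$ with $Q(w)\le C\Delta$, a small fixed multiple of $w$ lowers $F$ by a fixed fraction of $\Delta$, by (\ref{eq:Bregman}).
    So it suffices to find such a $w$ whenever $w^\circ$ exists.

    Put $T=\lceil\Delta^\theta\rceil$, let $B\ge1$ be a constant chosen below, and start with weights $a=0\in\R^m$.
    In each iteration compute the minimizer $w$ and the minimum $\cE$ on $W$ of the quadratic form
    \begin{equation*}
        \mathfrak q(w)=\lVert w\rVert_z^2+\sum_ia_i^{p-2}|w_i|^2 .
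    \end{equation*}
    Fail if $\cE>B\Delta$.
    Otherwise let $Z=\{i:|w_i|>1+a_i\}$ and proceed as follows.
    \begin{itemize}
        \item If $\sum_{i\in Z}|w_i|^p\le T^{p-1}\Delta$, record $w$ and add $|w_i|/T$ to every $a_i$.
        \item If not, add $1+a_i^{p-2}$ to $a_i^{p-2}$ for every $i\in Z$.
    \end{itemize}
    Once $T$ vectors are recorded, return their mean $\bar w\in W$.
    The weights never decrease, so neither does $\cE$.
    We track $\Phi=\sum_ia_i^p$; the constants $C$ below do not depend on $B$.

    In a step of the first kind, $\lVert w\rVert_p^p\le C\cE+T^{p-1}\Delta$ and $2\sum_ia_i^{p-1}|w_i|\le\Phi+\cE$.
    From $(a+t)^p\le a^p+C(a^{p-1}t+t^p)$ we see that $\Phi$ grows by at most $C(\Phi+B\Delta)/T$.

    A step of the second kind adds the form $\mathfrak r(w)=\sum_{i\in Z}(1+a_i^{p-2})|w_i|^2$ to $\mathfrak q$.
    By the definition of $Z$, it increases $\Phi$ by at most $C\sum_{i\in Z}(1+a_i)^p\le C\,\mathfrak r(w)$.
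    Since $\mathfrak r\le\mathfrak q$, the next minimizer $w'$ satisfies
    \begin{equation*}
        \mathfrak q(w')+\mathfrak r(w')=\cE+\mathfrak q(w'-w)+\mathfrak r(w')\ge\cE+\tfrac12\mathfrak r(w).
    \end{equation*}
    Each $\mathfrak r(w)$ is at most $B\Delta$, so the values $\mathfrak r(w)$ sum to at most $3B\Delta$ over all such steps.
    On the other hand, the choice of $T$ gives $\mathfrak r(w)\ge(T^{p-1}\Delta)^{2/p}\ge\Delta/T$.
    Hence there are at most $3BT$ steps of the second kind, and $\Phi\le C_1B\Delta$ holds throughout, with $C_1$ independent of $B$.

    If $w^\circ$ exists, H\"older's inequality yields
    \begin{equation*}
        \cE\le\mathfrak q(w^\circ)\le\Delta+\Phi^{1-2/p}\Delta^{2/p}\le\big(1+(C_1B)^{1-2/p}\big)\Delta\le B\Delta
    \end{equation*}
    for a sufficiently large $B$, so the routine does not fail.
    Finally, $\lVert\bar w\rVert_z^2\le B\Delta$ and $|\bar w_i|\le a_i$, whence $Q(\bar w)\le(1+C_1)B\Delta$.
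\end{proof}

\begin{theorem}
    \label{thm:Fixed}
    Let $1<p<\infty$, and let $R$, $\varepsilon$ and $L$ be as in Theorem \ref{thm:Main}.
    A function $u\in V_h$ with $J_p(u)\le\min_{V_h}J_p+\varepsilon$ is found in at most
    \begin{equation*}
        N\le C\,\big(m^\theta L^{1-\theta}+L\big)
    \end{equation*}
    iterations, where $C$ depends only on $p$.
\end{theorem}

\begin{proof}
    For $p=2$ one iteration suffices, so let first $p>2$.
    We replace the centering by the following loop.
    Call Lemma \ref{lem:Width} with $\Delta=1$, double $\Delta$ after a success, halve it after a failure, and stop at the first failure with $\Delta=1$.
    The gap is then at most $C$.

    Between two successes at a level $\Delta$ there is a failure at level $2\Delta$, after which the gap is at most $2C\Delta$.
    So every level sees a bounded number of successes.
    The failures at level $2\Delta$ are no more numerous than the successes at level $\Delta$.
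    If the loop lowers $F_s$ by $\Delta_{\mathrm{tot}}$, successes occur only at levels $\Delta\le C\Delta_{\mathrm{tot}}$.
    Summing a geometric series, the loop takes at most $C(1+\Delta_{\mathrm{tot}}^\theta)$ iterations.

    Run the loop for $F_0$ from $\hat x$, whose gap is at most $M+4$.
    Then run it for $s=1,\dots,S$ with $S=\lceil L+C\rceil$.
    The first inequality of (\ref{eq:Final}) gives the accuracy.
    By (\ref{eq:Telescope}) with $\eta=1$ and $\epsilon_j\le C$, the decreases satisfy $\sum_j\Delta_j\le C(S+m)$.
    H\"older's inequality now gives
    \begin{equation*}
        N\le Cm^\theta+C\sum_{j<S}(1+\Delta_j^\theta)\le CS^{1-\theta}(S+m)^\theta .
    \end{equation*}

    This argument uses only the form (\ref{eq:Abstract}) of the problem, so the case $p<2$ follows by duality.
    Represent $c$ by a vector in $\cL$.
    By the remark in section \ref{sec:HighOrder}, $\lVert c\rVert_q\le\sqrt m$.
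    The minimizer $x^*$ of $\cJ$ satisfies $\lVert x^*\rVert_p\le C$, and the vector $y^*$ with blocks $|x_i^*|^{p-2}x_i^*$ lies in $c+\cL^\perp$.
    Since $|y_i^*|^{q-2}y_i^*=x_i^*$ and $x^*\in\hat x+\cL$, the point $y^*$ minimizes $\lVert y\rVert_q^q-q\langle\hat x,y-c\rangle$ on $c+\cL^\perp$.
    After scaling by the energy bound $m^{q/2}+q$, this problem has the form (\ref{eq:Abstract}) with exponent $q>2$.
    Each of its linear systems still takes one iteration.
    Indeed, for block diagonal $H\succ0$, the minimizer of $\frac12\langle Hy,y\rangle-\langle b,y\rangle$ on $\cL^\perp$ is $H^{-1}(b-z)$, where $z$ minimizes $\langle H^{-1}(b-z),b-z\rangle$ on $\cL$.

    By the first part and (\ref{eq:Clarkson}), we obtain $y$ with $\lVert y-y^*\rVert_q\le\varepsilon/(C'R\sqrt m)$ within the asserted number of iterations, for any fixed $C'$.
    Let $x$ be the orthogonal projection of $(|y_i|^{q-2}y_i)_i$ onto $\cX$.
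    On bounded sets, the map $y\mapsto(|y_i|^{q-2}y_i)_i$ is Lipschitz from $\lVert\cdot\rVert_q$ to $\lVert\cdot\rVert_p$, and $\cJ$ is Lipschitz for $\lVert\cdot\rVert_p$.
    The projection has Lipschitz constant at most $\sqrt m$ in $\lVert\cdot\rVert_p$.
    Hence $\cJ(x)-\cJ(x^*)\le\varepsilon/R$ if $C'$ is large enough.
\end{proof}

\section{Descent in \texorpdfstring{$W^{1,\infty}$}{W 1,inf}}
\label{sec:Limit}

Problem (\ref{eq:Steepest}) generally has many solutions, and the choice among them determines the deformation of the interior mesh.
The $p$-harmonic limit is expected to be optimal on every subdomain, like an absolutely minimizing Lipschitz extension \cite{aronsson}.
For graphs without source terms this limit was characterized by Sheffield and Smart \cite{sheffield}, and its scalar version is computed in \cite{kyng}.
We now give an approximate notion for finite elements that allows source terms of any sign.
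The use of strict convexity for uniqueness follows \cite{sheffield}.\\

\noindent For $w\in V_h\setminus\{0\}$ let
\begin{equation*}
    \Lip_w(u)=\max\big\{|\nabla(u+g)|_{K_i}|\ :\ \nabla w|_{K_i}\ne0\big\}.
\end{equation*}
For $0\le\delta\le1$ we call $u\in V_h$ a \emph{$\delta$-absolute minimizer} if every such $w$ satisfies
\begin{itemize}
    \item[(A1)] $\Lip_w(u)\le\Lip_w(u+w)+\delta$ whenever $\ell(w)\ge0$,
    \item[(A2)] $\Lip_w(u)\le\max\{1,\Lip_w(u+w)\}+\delta$,
    \item[(A3)] $\ell(w)\le\delta$ whenever $\Lip_w(u+w)<1-\delta$.
\end{itemize}
Up to the tolerance, (A1) says that the largest gradient cannot be lowered on any union of elements without losing descent.
By (A2), it exceeds $1$ only where this is forced.
By (A3), no further descent is available within the unit gradient bound.

\begin{lemma}
    \label{lem:Absolute}
    Let $p\ge2$, let $A$ satisfy (\ref{eq:Data}), and suppose that $\delta_p:=\frac{2A}p\log\frac{5pA^2}{\wmin}\le1$.
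    Then $u_p$ is a $\delta_p$-absolute minimizer.
\end{lemma}

\begin{proof}
    Put $\kappa=(5pA^2/\wmin)^{1/p}$, so that $\delta_p=2A\log\kappa$ and $1\le\kappa\le\sqrt2$.
    Suppose that $\lVert\nabla(u_p+g)\rVert_{L^\infty}=\tau A$ with $\tau\ge1$.
    From $J_p(u_p)\le J_p(0)$ we get $\wmin(\tau A)^p\le A^{p+1}+2p\tau A^2$.
    Hence $\tau^{p-1}\le\kappa^p$ and $\tau\le\kappa^2\le2$.
    In any case, therefore, $\Lip_w(u_p)\le2A$.

    In $J_p(u_p)\le J_p(u_p+w)$ the elements with $\nabla w=0$ cancel, and we obtain
    \begin{equation*}
        \wmin\Lip_w(u_p)^p+p\,\ell(w)\le A\,\Lip_w(u_p+w)^p .
    \end{equation*}
    If $\Lip_w(u_p+w)\le1$, then $\ell(w)\le A/p\le\delta_p$, which gives (A3).
    If $\ell(w)\ge0$, then $\Lip_w(u_p)\le\kappa\Lip_w(u_p+w)$.
    This gives (A1), because $2A(1-\kappa^{-1})\le\delta_p$.
    For (A2) we may assume that $\Lip_w(u_p+w)\le2A$.
    Then $|\ell(w)|\le4A^2$, so $\Lip_w(u_p)\le\kappa\max\{1,\Lip_w(u_p+w)\}$, and we conclude in the same way.
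\end{proof}

\begin{theorem}
    \label{thm:Limit}
    Let $A$ satisfy (\ref{eq:Data}).
    \begin{itemize}
        \item[(i)] There is exactly one $0$-absolute minimizer $u_\infty$, and $u_p\to u_\infty$ as $p\to\infty$.
        If $\lVert\nabla g\rVert_{L^\infty}\le1$, then $u_\infty$ maximizes $\ell$ on $V_h$ subject to $\lVert\nabla(u+g)\rVert_{L^\infty}\le1$.
        \item[(ii)] For $0<\delta\le1$, a $\delta$-absolute minimizer is found in at most
        \begin{equation*}
            N\le C\sqrt{m\min\{m,A/\delta\}}\;L_\delta^2
        \end{equation*}
        iterations, with an absolute constant $C$.
        \item[(iii)] There are $C_*,\gamma_*>0$, depending on the mesh and the data, such that every $\delta$-absolute minimizer satisfies $\lVert\nabla(u-u_\infty)\rVert_{L^\infty}\le C_*\delta^{\gamma_*}$.
    \end{itemize}
\end{theorem}

\begin{proof}
    (i) Let $\mathcal A$ be the set of pairs $(\delta,u)\in[0,1]\times V_h$ such that $u$ is a $\delta$-absolute minimizer.
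    It is closed, since (A1)--(A3) are closed conditions for each $w$.
    It is bounded, by (A2) with $w=-u$.
    By Lemma \ref{lem:Absolute}, the $u_p$ thus stay bounded as $p\to\infty$, and all their accumulation points are $0$-absolute minimizers.
    Convergence will follow from uniqueness.

    Suppose that $u\ne u'$ are $0$-absolute minimizers, labelled so that $w=u'-u$ has $\ell(w)\ge0$.
    Put $a=\Lip_w(u)$, $a'=\Lip_w(u')$ and $\bar a=\Lip_w(u+w/2)$.
    The gradients of $u$ and $u'$ differ on every element involved, so strict convexity gives $\bar a<\max\{a,a'\}$.
    By (A1) for $u$ and $w/2$ we have $a\le\bar a$, and hence $\bar a<a'$.
    Now test $u'$ with $-w/2$.
    Condition (A1) excludes $\ell(w)=0$, and (A2) forces $a'\le1$.
    But then $\bar a<1$ and $\ell(w/2)>0$, which contradicts (A3) for $u$.

    If $\lVert\nabla g\rVert_{L^\infty}\le1$, then $u_\infty$ is feasible, trivially if $u_\infty=0$ and by (A2) with $w=-u_\infty$ otherwise.
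    For any other feasible $u$ and $w=(u-u_\infty)/2$, strict convexity gives $\Lip_w(u_\infty+w)<1$.
    By (A3), $\ell(u)\le\ell(u_\infty)$.

    (ii) Choose $p=C_2AL_\delta/\delta$.
    Then $\log(5pA^2/\wmin)\le\log(5C_2)+3L_\delta$, so $\delta_p\le\delta/2$ for a large absolute constant $C_2$.
    Use Corollary \ref{cor:Direction} to compute $u$ with $\lVert\nabla(u-u_p)\rVert_{L^\infty}\le\delta/4$.
    Replacing $u_p$ by $u$ changes each quantity $\Lip_w$ by at most $\delta/4$, so $u$ is a $\delta$-absolute minimizer by Lemma \ref{lem:Absolute}.
    Since $\log p\le CL_\delta$, the two bounds of the corollary are at most $C(\sqrt{mA/\delta}+A/\delta)L_\delta^2$ and $CmL_\delta^2$.
    We use the first if $A/\delta\le m$ and the second otherwise.

    (iii) The compact set $\mathcal A$ is semialgebraic by the Tarski--Seidenberg theorem.
    \L ojasiewicz's inequality \cite[Cor.~2.6.7]{bochnak} states the following.
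    If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^j\le c_*|f_1|$ for some integer $j\ge1$ and some constant $c_*$.
    By (i), this applies to $f_1=\delta$ and $f_2=\lVert\nabla(u-u_\infty)\rVert_{L^\infty}$ on $\mathcal A$.
\end{proof}

\noindent For a given mesh and given data, (ii) and (iii) yield the limit direction itself with error $\zeta$ in $\cO(\log^2(1/\zeta))$ iterations as $\zeta\to0$.
With any of the earlier bounds in Table \ref{tab:Bounds}, the same choice of $p$ leads to a power of $1/\zeta$.

\section{Conclusion}
\label{sec:Conclusion}

A bounded monotone potential replaces the estimate $\cO(\sqrt n\,L)$ of \cite{wyschka} by the smaller of $\cO(\sqrt{nL\log p}+L)$ and $\cO(n\log^2p+L/p)$.
With $n$ replaced by the number of elements, this holds for vector-valued problems on arbitrary triangulations, and the bound $R$ is computable.
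As a result, the number of iterations needed to resolve a $p$-harmonic direction is polylogarithmic rather than linear in $p$, and the discrete limit can be computed for source terms of arbitrary sign.\\

\noindent The results have limitations.
They count linear systems in exact arithmetic and are not bit complexity bounds, and we have not tested the method numerically.
The case $p=1$ is not covered.
For fixed $p$ and tolerances polynomial in $1/n$, the gain over \cite{adil} is only a power of the logarithm.
We have also not tracked the dependence on $p$ in Theorem \ref{thm:Fixed}, so the bound of \cite{adil} may be smaller when $p$ grows slowly with $n$.
The constants in Theorem \ref{thm:Limit}~(iii) are not explicit.
A stable floating point realization of the long steps and the behaviour of $u_\infty$ under mesh refinement remain open.

\end{document}
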